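# The Angular Resolution of Spatial Smoothing for Crossing Fibers in Diffusion MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion magnetic resonance imaging infers the directions of nerve fiber bundles from noisy measurements, and neighboring voxels are often pooled where bundles cross. This paper determines how narrow a crossing can be resolved by pooling. We study the multi-tensor model on $n$ voxels, with one $b$-value and Rician noise of fixed, known level. There are $J\ge2$ bundles whose tensors and weights are unknown $\beta$-Hölder functions. Weights and leading eigenvalue gaps are bounded below, and for $J\ge3$ the pairwise separations at each location are assumed comparable. We first show that $2J(4J-1)$ generic gradient directions identify the bundles stably, without axial symmetry. We then find the minimax error of direction estimation, relative to the local separation, for every $\beta>0$, and attain it in polynomial time. The smallest resolvable separation has exact order
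$$\max\{n^{-1/(4J-2)},\ (\log n/n)^{\beta/(2J\beta+3)}\}.$$
For $\beta>3/(2J-2)$, this is the same order as for $n$ repeated scans of a single voxel. Finally, for $\beta>3/2$ and separations all of one resolvable order, we obtain the optimal rate of fiber tracking.

## 1. Introduction

Diffusion magnetic resonance imaging (dMRI) records how freely water moves along a set of gradient directions in each voxel of the brain. Water moves most easily along axons, so these records reveal the local directions of white matter bundles. Many voxels contain more than one bundle. The multi-tensor model (Tuch et al., 2002) assigns a diffusion tensor to each of them, but a single $b$-value does not determine all its parameters (Scherrer and Warfield, 2010).

Wong et al. (2014) proposed to aim at the directions alone. They proved that the directions are identifiable when the tensors are axially symmetric. They then improved voxel-wise estimates by smoothing the directions of each bundle separately, and used the result for tracking. Their goal was to resolve crossings with an ordinary clinical acquisition. Their asymptotic theory, however, concerns one population of noisy directions. It leaves open how close two bundles can be and still be told apart, and whether smoothness of the bundles is worth more than smoothness of the signal.

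Related work treats parts of this problem. Tensor smoothing is analyzed by Carmichael et al. (2013), and spatial methods for crossing fibers are developed by Ye et al. (2016). Koltchinskii, Sakhanenko and Cai (2007) and Banerjee, Sakhanenko and Zhu (2023) give rates for integral curves of vector and high order tensor fields. For a finite mixture without covariates, the exponent $1/(4J-2)$ is due to Heinrich and Kahn (2018); see also Wu and Yang (2020) and Le et al. (2026). Batenkov, Goldman and Yomdin (2021) give its counterpart for nearly colliding point sources. Mixtures of nonparametric regressions are studied by Huang, Li and Wang (2013) and Aragam and Yang (2021). To our knowledge, none of this work gives the resolution limit for components that vary in space.

We determine that limit under the assumptions of Section 2. Let $\theta$ be a lower bound for the separation between bundles. For two bundles, this bound is the only condition on how they cross. For more than two, we also require the pairwise separations at each location to be comparable. The results follow the three steps of a dMRI analysis.

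**Step 1: Voxel-wise identification.** Almost every set of at least $2J(4J-1)$ gradient directions identifies $J$ bundles with arbitrary tensors (Theorem 1). For two bundles this number is 28, fewer than the 41 in the data of Wong et al. (2014). A change of order $\theta$ in the tensors may alter the signal by only $\theta^{2J-1}$. If the weights stay fixed, a small such change alters it by at least order $\theta^J$.

**Step 2: Smoothing.** The directions can be estimated with error negligible relative to the separation if and only if $\theta/\theta_n\to\infty$, where
$$\theta_n=\max\Big\{n^{-1/(4J-2)},\ \Big(\frac{\log n}{n}\Big)^{\beta/(2J\beta+3)}\Big\}.\tag{1}$$
Theorem 2 gives the exact order of the risk above this threshold. For two twice differentiable bundles, $\theta_n=n^{-1/6}$. If only the signal is known to be twice differentiable, no method resolves separations below $(\log n/n)^{2/21}$ (Proposition 1).

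**Step 3: Tracking.** If $\beta>3/2$ and all separations are of order $\theta\ge\theta_n$, the optimal error for the end points of tracts is $\theta(n\theta^{4J-2})^{-\beta/(2\beta+2)}$ (Theorem 3).

The first term of (1) involves neither the smoothness nor the dimension of the image. The reason is that the weights, which are the hardest quantities to estimate, need only be known to within a small constant. They can therefore be pooled over a fixed fraction of the image. The directions must be known to within $\theta$ and can be pooled only locally, but given the weights they are much easier to estimate.

Section 2 sets out the model. Sections 3, 4 and 5 treat the three steps, and Section 6 discusses limitations. All proofs are in the Supplemental Material at the end of the paper.

## 2. Tensor models

The $n$ voxel centers $s$ form a regular grid in $[0,1]^3$. A finite set $\mathcal U$ of unit gradient vectors is used at every voxel. The noiseless signal is
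$$\bar S(s,u)=S_0(s)\sum_{j=1}^Jp_j(s)e^{-bu^\top D_j(s)u}=\sum_{j=1}^J\tau_j(s)e^{-u^\top A_j(s)u}.\tag{2}$$
Here $A_j$ is the traceless part of $bD_j$, and $\tau_j=S_0p_j\exp(-b\operatorname{tr}D_j/3)$ is called the weight. The diffusion direction $\mathbf m_j$ is the principal eigenvector of $A_j$. Write $f(A)=(e^{-u^\top Au})_{u\in\mathcal U}$, so that $\bar S=\sum_j\tau_jf(A_j)$.

We observe independent Rician variables
$$S(s,u)=|\bar S(s,u)+\sigma(g_1+ig_2)|,$$
where $g_1,g_2$ are independent standard normal variables and $\sigma>0$ is fixed and known.

Let $|\cdot|$ denote Euclidean and Frobenius norms. The Hölder norm $\|\cdot\|_\beta$ controls the derivatives of order less than $\beta$ and the Hölder seminorm of the highest of them. For $0<\theta\le1$, let $\mathcal F(\theta)$ be the class of fields satisfying the following conditions on $[0,1]^3$.

* **(A1)** $\|\tau_j\|_\beta\le L$ and $\|A_j\|_\beta\le L$.
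* **(A2)** $\tau_j\ge1/L$, and the two largest eigenvalues of $A_j$ differ by at least $1/L$.
* **(A3)** $\rho(s):=\min_{i\ne j}|A_i(s)-A_j(s)|\ge\theta$.
* **(A4)** $\max_{i,j}|A_i(s)-A_j(s)|\le L\rho(s)$.

Condition (A4) is vacuous for $J=2$. The separation $\rho$ may range from $\theta$ to order one within an image. For axially symmetric tensors with common eigenvalues, $\rho$ is proportional to the sine of the smallest crossing angle.

Throughout, $J\ge2$ and $\beta>0$ are fixed, $L$ is large enough in terms of $J$ and $\beta$, and $n$ is large. Positive constants $c,C$ depend only on $J,\beta,L,\sigma$ and the acquisition. They never depend on $n$ or $\theta$.

## 3. Voxel-wise identification of diffusion directions

### 3.1. Gradient designs

Call $\mathcal U$ *regular* if it has two properties.

* **(D1)** An even polynomial of degree at most $4J-2$ that vanishes on $\mathcal U$ vanishes on the sphere.
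* **(D2)** For distinct traceless symmetric $A_1,\dots,A_{2J}$, the vectors $f(A_i)$ are linearly independent. So are the $6J$ vectors formed by $f$ and its five partial derivatives at $A_1,\dots,A_J$.

### 3.2. Stable identifiability

Let $V_k\subset\mathbb R^{\mathcal U}$ consist of the restrictions of even polynomials of degree at most $2k$, with $V_{-1}=\{0\}$. For $0\le k\le2J-2$, let $P_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$. Let $P_{2J-1}$ project onto $V_{2J-2}^\perp$. For $r>0$ define
$$\Lambda_r=\sum_{k=0}^{2J-1}r^{-k}P_k,\qquad \Lambda'_r=\sum_{k=0}^{2J-1}r^{-(k\wedge J)}P_k.$$
For weights $\tau=(\tau_j)$ and traceless symmetric matrices $B=(B_j)$, put
$$\Phi_r(\tau,B)=\Lambda_r\sum_j\tau_jf(rB_j),\qquad \Psi_r(\tau,B)=\Lambda'_r\sum_j\tau_jf(rB_j).$$
Since $P_k$ removes the Taylor terms of $f$ of order below $k$, both maps extend analytically to $r=0$. For small $r$, computing $\Phi_r$ from data magnifies the noise by $r^{1-2J}$, while computing $\Psi_r$ magnifies it only by $r^{-J}$.

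Let $\mathcal K_M$ be the set of $(\tau,B)$ with $1/M\le\tau_j\le M$, $|B_j|\le M$, and $|B_i-B_j|\ge1/M$ for $i\ne j$.

**Theorem 1.** (a) *Almost every design with $|\mathcal U|\ge2J(4J-1)$ is regular.*

(b) *For a regular design and any $M$, there are $c,C,\kappa>0$ such that, for $0\le r\le M$ and $(\tau,B),(\tau',B')\in\mathcal K_M$,*
$$\min_\pi|(\tau,B)-\pi(\tau',B')|\le C|\Phi_r(\tau,B)-\Phi_r(\tau',B')|,\tag{3}$$
$$|B-B'|\le C\{|\Psi_r(\tau,B)-\Psi_r(\tau',B')|+|\tau-\tau'|\}\quad\text{if }|B-B'|\le2\kappa,\tag{4}$$
$$|(I-P_0)\Psi_r(\tau,B)|\ge c.\tag{5}$$
*Here $\pi$ ranges over relabelings. The derivatives $D\Phi_r$ and $\partial_B\Psi_r$ have uniformly bounded left inverses.*

## 4. Spatial smoothing of diffusion directions

For $\theta_n\le\theta\le1$, set $N=n\theta^{4J-2}$, $\eta=(\log n/n)^{\beta/(2\beta+3)}$, and
$$\varepsilon_1=\Big(\frac{\log(eN)}{N}\Big)^{\frac\beta{2\beta+3}},\qquad
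\varepsilon_2=\Big(\frac{\log n}{n\theta^{2J+3/\beta}}\Big)^{\frac\beta{2\beta+3}},\qquad
\varepsilon=\max(\varepsilon_1,\varepsilon_2).$$

### 4.1. Smoothing over multiple fibers

We describe the procedure for known $\theta$. Section S3.4 removes this requirement.

Split the voxels by the parity of their indices into eight interleaved grids $\mathcal G_1,\dots,\mathcal G_8$. On any one of them, let $K_h$ be the smoother that joins least squares polynomial fits on cubes of side comparable to $h$ by a smooth partition of unity. The degree of the fits is a large constant depending on $J$ and $\beta$.

*Stage 1: centering.* From $\mathcal G_1$, compute $\hat S^2=K_{\eta^{1/\beta}}(S^2-2\sigma^2)$ and clip it to the range of $\bar S^2$ allowed by (A1) and (A2). For a positive vector $y$, let $\mathsf A(y)$ be the traceless matrix in the least squares fit of $\log y(u)$ by $\text{constant}-u^\top Au$. This is the usual single tensor fit. Put
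$$\hat A_0=K_{\eta^{1/\beta}}\mathsf A(\hat S),\qquad X_j=A_j-\hat A_0,\qquad R=\frac{\bar S}{f(\hat A_0)}=\sum_j\tau_jf(X_j),$$
with division taken coordinatewise.

The moment $\mathbb ES^{2l}$ is a monic polynomial of degree $l$ in $\bar S^2$. Hence every polynomial in $\bar S^2$ has an unbiased estimator that is a polynomial in $S^2$. At voxels outside $\mathcal G_1$, apply this to the Taylor polynomial of the square root at $\hat S^2$, of a fixed order $q$ with $\eta^{q+1}\le1/n$. Dividing by $f(\hat A_0)$ gives nearly unbiased observations $\tilde R(s)$ of $R(s)$.

*Stage 2: local smoothing.* From $\mathcal G_2$, compute
$$\hat R=K_h\tilde R,\qquad h^3=\frac{\log n}{n\theta^{2J}\varepsilon^2}.$$
If $J=2$ and $1<\beta\le2$, also apply the correction in Section S3.2. Define $[y]=\max_{k\ge1}|P_ky|^{1/(k\wedge J)}$, and estimate the local separation by $\hat\rho=[\hat R]$.

*Stage 3: continuation and selection.* Divide the image into congruent cubes $Q$ of side comparable to $\varepsilon^{1/\beta}$. A *candidate* on $Q$ consists of polynomial weights $\tau'$ of degree less than $\beta$, and tensors $A'(s)=\hat A_0(s)+\hat\rho(s)B'(s)$ at the voxels of $Q$. For large constants $M$ and $C_1$, it must satisfy:

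1. $(\tau'(s),B'(s))\in\mathcal K_M$ at every voxel;
2. $|\Psi_{\hat\rho}(\tau',B')-\Lambda'_{\hat\rho}\hat R|\le C_1\varepsilon$ at every voxel;
3. $|A'(s)-A'(s')|\le\kappa\hat\rho(s')$ for adjacent voxels $s,s'$.

Generate a list of candidates as follows. Take $\tau'$ from an $\varepsilon$-net of the polynomials bounded by $M$ on $Q$, and take $B'$ at a root voxel from an $\varepsilon$-net of $\{B:\max_j|B_j|\le M\}$. Move along a spanning tree of the voxels. At each new voxel, choose any net point that satisfies conditions 1 and 2, and condition 3 relative to its parent. Discard the run if it stops or does not produce a candidate. Each starting pair gives one run, so the list has at most $C\varepsilon^{-C}$ members.

Select the member minimizing
$$\sum_{s\in\mathcal G_3\cap Q}|\Lambda_{\hat\rho}\tilde R(s)-\Phi_{\hat\rho}(\tau'(s),B'(s))|^2.\tag{6}$$
Match labels between neighboring cubes by nearest tensors at a pair of adjacent voxels. This gives estimates $\hat\tau_j$ and $\hat A_j$, with principal eigenvectors $\hat{\mathbf m}_j$. If any stage fails, return an arbitrary value.

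### 4.2. Theoretical results

Let $d^*$ be the acute angle between two directions. We use the loss
$$\ell=1\wedge\min_\pi\max_{s,j}\frac{d^*(\hat{\mathbf m}_{\pi(j)}(s),\mathbf m_j(s))}{\rho(s)},$$
where $s$ ranges over all voxels. One permutation serves the whole image, so the bundles must also be linked correctly from voxel to voxel.

**Theorem 2.** *Let $\mathcal U$ be regular, $\beta>0$ and $\theta_n\le\theta\le1$. Then*
$$c\,\varepsilon\le\inf_{\hat{\mathbf m}}\sup_{\mathcal F(\theta)}\mathbb E\,\ell\le C\varepsilon.$$

(a) *The upper bound is attained, in time polynomial in $n$, by an estimator that does not use $\theta$. With probability at least $1-C\varepsilon$, after one relabeling, it satisfies $|\hat\tau_j-\tau_j|\le C\varepsilon$ and $|\hat A_j-A_j|\le C\varepsilon\rho$ at every voxel.*

(b) *The lower bound holds even if the tensors are axially symmetric with known common eigenvalues, and any fixed finite collection of $b$-values and gradient directions is used.*

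The classes $\mathcal F(\theta)$ grow as $\theta$ decreases, and $\varepsilon=1$ at $\theta=\theta_n$. This gives the resolution limit.

**Corollary 1.** *For a regular design, the minimax risk over $\mathcal F(\theta)$ tends to zero if and only if $\theta/\theta_n\to\infty$. For $\beta>3/(2J-2)$, the condition is $n\theta^{4J-2}\to\infty$.*

The last condition is necessary even for fields that are constant in space (Section S4). The next result shows that the gain depends on the smoothness of the individual bundles.

**Proposition 1.** *Replace (A1) by $\tau_j\le L$, $|A_j|\le L$ and $\|\bar S(\cdot,u)\|_\beta\le L$ for $u\in\mathcal U$. Then the minimax risk is at least $c\min(1,\eta\theta^{1-2J})$.*

Under that weaker assumption, resolution requires $\theta\gg\eta^{1/(2J-1)}$. This exceeds $\theta_n$ by a power of $n$ for every $J\ge2$ and $\beta>0$.

## 5. Fiber tracking

For $\beta>1$, each direction field can be oriented to give a continuously differentiable unit vector field. Start at the center of the cube and follow each bundle in both senses for length $1/4$. Let $E$ be the resulting set of end points, and let $d_H$ denote Hausdorff distance.

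Integrating the bound of Theorem 2 along a tract loses the averaging of noise along the way. We recover it by a one-step correction, in which weights and tensors are smoothed with different bandwidths.

**Theorem 3.** *Let $\mathcal U$ be regular, $\beta>3/2$ and $\theta_n\le\theta\le1$. Consider the fields in $\mathcal F(\theta)$ with $\rho\le L\theta$ everywhere, and put*
$$\delta_n=\theta\,(n\theta^{4J-2})^{-\beta/(2\beta+2)}.$$

(a) *There is an estimator, using $\theta$, such that $\mathbb P\{d_H(\hat E,E)>t\delta_n\}\le C(\varepsilon+1/t)$ for every such field and every $t>0$.*

(b) *For every estimator, $\mathbb P\{d_H(\hat E,E)\ge c\delta_n\}\ge1/4$ for some such field.*

For $\beta=2$ and fixed $\theta$, the rate is $n^{-1/3}$. This agrees with the rate of Koltchinskii, Sakhanenko and Cai (2007) for a single observed vector field in three dimensions.

## 6. Discussion

The results support the two main ideas of Wong et al. (2014). Smoothness of the individual bundles gives a polynomial gain in resolution. Also, in the classes studied here, additional $b$-values and knowledge of the tensor shapes improve only the constants. Our estimator differs from theirs, and we make no claim about the rate of their procedure.

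The theory is asymptotic, and we report no numerical experiments. The running time has a large exponent. The number of bundles is constant over the region, and the noise is independent with known level. For $J\ge3$, condition (A4) excludes a very narrow pair inside a much wider crossing. The lower bounds remain valid without (A4), but we do not know the sharp rates in that case.

## Supplemental Material

### S1. Proof of Theorem 1

A *frame* is an orthonormal pair $(e_1,e_2)$. On the circle $u=e_1\cos t+e_2\sin t$, with $\zeta=e^{2it}$, we have
$$-u^\top Au=\lambda(A)+z(A)\zeta+\overline{z(A)}\zeta^{-1},$$
where $\lambda$ and $z$ are real-linear in $A$. If $A\ne0$ is traceless, then $z(A)$ is a nonzero analytic function of the frame. Otherwise $u^\top Au$ would be constant on every great circle. So, given finitely many nonzero traceless matrices, some frame makes $z$ nonzero on all of them. We call such a frame generic.

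*Part (a).* The polynomials in (D1) form a space of analytic functions on the sphere of dimension $2J(4J-1)$. Hence (D1) holds for almost every design of the stated size.

For (D2), we first use a continuation argument of the kind in Kent (1983). Suppose that
$$\sum_j(c_j+u^\top W_ju)e^{-u^\top A_ju}=0$$
on the sphere, with distinct traceless $A_j$, traceless $W_j$, and each $(c_j,W_j)\ne0$. In a generic frame this becomes
$$\sum_j l_j(\zeta)\exp(z_j\zeta+\bar z_j/\zeta)=0,$$
with distinct $z_j$ and nonzero Laurent polynomials $l_j$. The identity extends to all $\zeta\ne0$. Let $\zeta\to\infty$ along a ray on which one $\operatorname{Re}(z_j\zeta)$ is strictly largest. That term dominates, which is a contradiction.

We now count dimensions, as in Sontag (2002). A failure of (D2) means that $F(p,u)=0$ for all $u\in\mathcal U$, where $F(p,\cdot)$ is a nontrivial combination of the above form. After normalizing the coefficients, $p$ lies in one of two manifolds of dimension at most $12J-1<|\mathcal U|$.

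Each $F(p,\cdot)$ is analytic and nonzero. At any of its zeros, some derivative in $u$ (possibly of order zero) therefore vanishes and has nonzero gradient in $u$. Thus the failing pairs $(p,\mathcal U)$ lie in countably many manifolds of dimension at most $12J-1+|\mathcal U|<2|\mathcal U|$. Their projection to the space of designs has measure zero.

*Part (b).* By compactness, it suffices to check four facts for each $r\in[0,M]$: $\Phi_r$ is injective up to relabeling; $D\Phi_r$ is injective; $\partial_B\Psi_r$ is injective; and $(I-P_0)\Psi_r\ne0$. For $r>0$ these follow from (D2), since $V_0$ is spanned by $f(0)$.

For $r=0$, the $k$th block of $\Phi_0$ is $P_k\sum_j\tau_j(-u^\top B_ju)^k/k!$, and $\Psi_0$ consists of the blocks with $k\le J$. By (D1), the $k$th block determines this polynomial on the sphere modulo even polynomials of lower degree. In every frame, it therefore determines linearly the coefficient of $\zeta^k$, and hence
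$$\mu_k=\sum_j\tau_jz_j^k,\qquad z_j=z(B_j).$$
Choose a frame that is generic for the relevant differences and tangent vectors. The four facts follow from Vandermonde determinants.

* The moments $\mu_0,\dots,\mu_{2J-1}$ distinguish two measures with at most $J$ atoms each.
* If $\sum_j\{\dot\tau_jz_j^k+k\tau_jz_j^{k-1}z(\dot B_j)\}=0$ for $0\le k\le2J-1$, then all $\dot\tau_j$ and $z(\dot B_j)$ vanish.
* If $\dot\tau=0$, the equations with $1\le k\le J$ already give $z(\dot B_j)=0$.
* If $\mu_1=\dots=\mu_J=0$, then every $\tau_jz_j=0$. This is impossible for $J\ge2$ distinct points. ∎

The same reasoning applies to the bilinear map $\Gamma(X,X')=\frac12P_2\{(u^\top Xu)(u^\top X'u)\}$, which determines $z(X)z(X')$. It gives
$$|\Gamma(X,X')|\ge c|X||X'|.\tag{7}$$

### S2. Standard tools

We use three standard facts. Every bandwidth or cube side $h$ to which they are applied satisfies $nh^3\ge n^c$.

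**(F1)** The smoother has the form $K_hy(x)=\sum_sw(x,s)y(s)$. Its weights vanish unless $|x-s|\le Ch$, their $x$-derivatives of order $i$ are $O(h^{-i}/(nh^3))$, and they reproduce polynomials of the chosen degree. Consequently, suppose $\|F\|_\beta\le C$ and $|y-F|\le Ch^\beta$ on the grid. Then $\|K_hy\|_\beta\le C$, and the derivatives of $K_hy-F$ of order $i<\beta$ are $O(h^{\beta-i})$.

**(F2)** Let $\xi(s)$ be independent, centered, and bounded by $C(1+|S(s,\cdot)|)^C$. Let $n_0\ge n^c$, and let $|w(s)|\le C/n_0$ be supported on at most $Cn_0$ voxels. For fixed $a$ and $1\le t\le\log n$,
$$\mathbb P\Big\{\Big|\sum_sw(s)\xi(s)\Big|>C_a\sqrt{t/n_0}\Big\}\le e^{-at}.$$
This is Bernstein's inequality after truncation at a power of $\log n$.

**(F3)** The supremum of a polynomial of bounded degree on a cube is at most a constant times its maximum on any fixed positive fraction of the grid points in that cube. This discrete Remez inequality follows from Lagrange interpolation, one coordinate at a time.

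The definitions also give
$$\eta\le\theta\varepsilon\le n^{-c},\qquad \theta^{1-2J}/n\le1/N\le\varepsilon^2,\qquad n^{-(\beta\wedge1)/3}=o(\theta).\tag{8}$$
For the bound $\theta\varepsilon\le n^{-c}$, note that each $\theta\varepsilon_i$ is, up to logarithms, a power of $\theta$ times a power of $n$. It is therefore enough to check $\theta=\theta_n$ and $\theta=1$.

### S3. Proof of the upper bound in Theorem 2

We may assume that $\varepsilon$ is below a small constant, since otherwise the claims are trivial.

#### S3.1. Centering

By (F1) and (F2), with probability at least $1-1/n$ we have $|\hat S-\bar S|\le C\eta$ at all voxels. Condition on $\mathcal G_1$ and on this event. By (F1), $\|\hat A_0\|_\beta\le C$ and $|\hat A_0-\mathsf A(\bar S)|\le C\eta$.

Let $\bar A$ be the $\tau$-weighted mean of the $A_j$. By (A4), $\bar S=(\sum_j\tau_j)f(\bar A)+O(\rho^2)$. The map $\mathsf A$ is smooth and is exact for a single tensor, so $\mathsf A(\bar S)=\bar A+O(\rho^2)$. Therefore
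$$\|X_j\|_\beta\le C,\qquad|X_j|\le C\rho,\qquad\Big|\sum_j\tau_jX_j\Big|\le C(\eta+\rho^2).\tag{9}$$
Applying (5) with $r=\rho$ and $B=X/\rho$, and using the boundedness of $\Psi$, gives
$$c\rho\le[R]\le C\rho.\tag{10}$$
The $\tilde R(s)$ are independent with mean $R(s)+O(1/n)$, and their centered versions satisfy (F2).

#### S3.2. Local smoothing

We show that, with probability at least $1-1/n$,
$$|P_k(\hat R-R)(s)|\le C\varepsilon\rho(s)^{k\wedge J}\quad\text{for all }k\text{ and all voxels }s.\tag{11}$$

By (F2) and the choice of $h$, the stochastic error is at most $C\theta^J\varepsilon$ at all voxels. The inequality $\varepsilon\ge\varepsilon_2$ is equivalent to
$$h^\beta\le\theta\varepsilon.\tag{12}$$
This settles $k=0$.

For $k\ge1$, let $\rho_h(s)$ be the supremum of $\rho$ within distance $Ch$ of $s$. Replace $\tau_j$ and $X_j$ there by their Taylor polynomials at $s$. The function $P_kf$ vanishes to order $k$ at zero, so $P_kR$ changes by $O(\rho_h^{k-1}h^\beta)$. The resulting function has bounded derivatives of every fixed order. Since $h\le n^{-c}$, the smoother reproduces it to within $O(1/n)$ if its degree is large enough. Using (8), we get
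$$|P_k(\hat R-R)|\le C\rho_h^{k-1}h^\beta+C\theta^J\varepsilon,\qquad\rho_h\le\rho+Ch^{\beta\wedge1}.\tag{13}$$
There are three cases.

*Case 1: $\beta\le1$.* Then $\rho_h\le C\rho$ by (12), and (11) follows.

*Case 2: $J\ge3$ and $\beta>1$, or $J=2$ and $\beta>2$.* Put $\gamma=\beta+J-1$. Then $\gamma/(2\gamma+3)$ exceeds both $J/(4J-2)$ and $\beta/(2\beta+3)$. It follows that
$$\theta^{-J}(\log n/n)^{\gamma/(2\gamma+3)}\le N^{-\beta/(2\beta+3)}\le\varepsilon.$$
Indeed, the first inequality compares two powers of $\theta$, and it holds at $\theta=n^{-1/(4J-2)}$ and at $\theta=1$. By the definition of $h$, this says that $h^{\beta+J-1}\le\theta^J\varepsilon$. Interpolating with (12) gives $h^{\beta+k-1}\le\theta^k\varepsilon$ for $1\le k\le J$. Now (13) implies (11).

*Case 3: $J=2$ and $1<\beta\le2$.* The blocks $k=0,1$ already satisfy (11). Write $T=(P_2+P_3)R$ and $\hat T=(P_2+P_3)\hat R$. By (12) and (13),
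$$|\hat T-T|\le C\rho_h\theta\varepsilon,\qquad\big|[\hat R]-[R]\big|\le C\sqrt\varepsilon\,(\rho+h).$$
If $[\hat R(s)]>h$, then (10) gives $\rho(s)\ge ch$. Hence $\rho_h(s)\le C\rho(s)$, and (11) holds at $s$ without correction.

If $[\hat R(s)]\le h$, then $\rho(s)\le Ch$, and we correct $\hat T(s)$. Choose an affine function $\hat Y$, with traceless symmetric values, that minimizes $\max|\Gamma(\hat Y,\hat Y)-\hat T|$ over the voxels in a cube of side $h$ containing $s$. A grid of bounded coefficients with mesh $1/n$ suffices. Replace $\hat T(s)$ by $\Gamma(\hat Y(s),\hat Y(s))$.

To analyze this, let
$$Y=\sqrt{\frac{\tau_1\tau_2}{\tau_1+\tau_2}}\,(A_1-A_2),$$
and let $Y_0$ be its affine Taylor polynomial at $s$. Let $\rho^*$ be the supremum of $\rho_h$ on the cube. Then $(\rho^*)^2\le Ch^2\le C\theta\varepsilon$. Expanding $f$ and using (9), we have on the cube
$$T=\sum_j\tau_j\Gamma(X_j,X_j)+O(\rho^3)=\Gamma(Y,Y)+O(\rho\theta\varepsilon).\tag{14}$$
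Within distance $Ch$ of $s$, we have $|Y-Y_0|\le C\theta\varepsilon$, and $|Y|$ is comparable to $\rho\ge\theta$. By (F3), $\max|Y_0|\ge c\rho^*$ on the cube.

The minimizing property of $\hat Y$ gives
$$\max|\Gamma(\hat Y-Y_0,\hat Y+Y_0)|\le C\rho^*\theta\varepsilon.$$
By (F3), each of $|\hat Y\pm Y_0|$ is comparable to its maximum on at least two thirds of the voxels. So (7) yields
$$\max|\hat Y-Y_0|\cdot\max|\hat Y+Y_0|\le C\rho^*\theta\varepsilon.$$
One factor is at least $c\rho^*$, so the other is at most $C\theta\varepsilon$. Thus $\hat Y(s)=\pm Y(s)+O(\theta\varepsilon)$. By (14), the corrected value is within $C\rho(s)\theta\varepsilon$ of $T(s)$. This proves (11).

#### S3.3. Continuation and selection

Condition also on $\mathcal G_2$ and on (11). By (10), $\hat\rho$ is comparable to $\rho$. Put $B=X/\hat\rho$, and take $M$ so large that $\hat\rho\le M$ and $(\tau,B)\in\mathcal K_{M/2}$. By (11),
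$$|\Psi_{\hat\rho}(\tau,B)-\Lambda'_{\hat\rho}\hat R|\le C\varepsilon.\tag{15}$$

**Lemma S1.** *There are $C_2\ge1$ and $c>0$ with the following property. Let $\varepsilon\le\delta\le c$, and let $s,s'$ be adjacent voxels. Suppose that conditions 1 and 2 hold at $s'$, that condition 3 holds for $(s,s')$, and that $|\tau'-\tau|(s')\le\delta$. If $|B'-B|(s)\le C_2\delta$, then $|B'-B|(s')\le C_2\delta$.*

*Proof.* By (8), $|A(s)-A(s')|=o(\theta)$. In particular, $\hat\rho(s)\le C\hat\rho(s')$. Condition 3 gives
$$|B'-B|(s')\le\kappa+CC_2\delta+o(1)\le2\kappa.$$
Now (4), (15) and condition 2 bound the left side by $C(1+C_1)\delta$, with $C$ independent of $C_2$. Choose $C_2$ accordingly, and then $c$. ∎

*The list contains a good candidate.* Start from the net points nearest to the true weights on $Q$ and to the true $B$ at the root. Both errors are $O(\varepsilon)$. At each new voxel, the net point nearest to the truth is an available choice, provided $C_1$ is large and $\varepsilon$ is small. By Lemma S1, whichever choice is made is again within $O(\varepsilon)$ of the truth, with the same constant. The run therefore ends in a candidate that is uniformly within $C\varepsilon$ of $(\tau,B)$.

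*Average accuracy implies uniform accuracy.* For any candidate, let $d$ be the root mean square of $\Phi_{\hat\rho}(\tau',B')-\Phi_{\hat\rho}(\tau,B)$ over $\mathcal G_3\cap Q$. We claim that, after one relabeling,
$$\max_Q\{|\tau'-\tau|+|B'-B|\}\le C(d+\varepsilon).\tag{16}$$
This is trivial unless $d$ is small. At half of the voxels of $\mathcal G_3\cap Q$, the difference of the $\Phi$ values is at most $2d$. By (3), a single relabeling makes the parameter error at most $Cd$ on a fraction $1/(2J!)$ of these voxels.

The true weights are within $C\varepsilon$ of polynomials on $Q$. So (F3) gives $|\tau'-\tau|\le C(d+\varepsilon)$ throughout $Q$. Lemma S1, applied along paths from one accurate voxel, now proves (16).

*Selection.* Let $\xi=\Lambda_{\hat\rho}(\tilde R-\mathbb E\tilde R)$. By (8),
$$\Lambda_{\hat\rho}\tilde R=\Phi_{\hat\rho}(\tau,B)+O(\varepsilon)+\xi,$$
and $\theta^{2J-1}\xi$ satisfies (F2). For a listed candidate, let $\Delta(s)$ be its $\Phi$ value minus that of the good candidate. By (16), $|\Delta|\le C(d+\varepsilon)$.

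There are at most $\varepsilon^{-C}$ listed candidates in all cubes together, and they do not depend on $\mathcal G_3$. By (F2), with probability at least $1-\varepsilon$, all of them satisfy
$$\Big|\operatorname*{ave}_{\mathcal G_3\cap Q}\xi^\top\Delta\Big|\le C(d+\varepsilon)\sqrt{\frac{\log(1/\varepsilon)}{N\varepsilon^{3/\beta}}}\le C(d+\varepsilon)\varepsilon.$$
The last step uses $N\varepsilon^{2+3/\beta}\ge\log(eN)$ and $\varepsilon\ge N^{-1/2}$.

Comparing (6) for the selected and the good candidate gives $d^2\le C\varepsilon(d+\varepsilon)$, so $d\le C\varepsilon$. By (16), the bounds in Theorem 2(a) hold on each cube. These errors are small relative to $\rho$, so labels are matched correctly across cubes. By (A2) and the Davis–Kahan inequality, $d^*(\hat{\mathbf m}_j,\mathbf m_j)\le C|\hat A_j-A_j|$. Since $\ell\le1$, the risk is at most $C\varepsilon$.

All nets and lists have size polynomial in $n$, so the running time is polynomial.

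#### S3.4. Unknown separation

Let $\theta^\circ=C_0\theta_n$, with $C_0$ so large that the corresponding $\varepsilon$ is small enough for the arguments above. If $\theta<\theta^\circ$, there is nothing to prove.

Otherwise the field belongs to $\mathcal F(\theta^\circ)$. Run Stages 1 and 2 with $\theta^\circ$ on $\mathcal G_5$ and $\mathcal G_6$. With probability at least $1-2/n$, the resulting $\hat\rho$ is comparable to $\rho$. For a small constant $c'$, put
$$\hat\theta=\max\{\theta^\circ,\ 1\wedge c'\min_s\hat\rho(s)\}.$$
Then $c\theta\le\hat\theta\le\inf\rho$. Running the procedure with $\hat\theta$ on the independent grids $\mathcal G_1,\mathcal G_2,\mathcal G_3$ gives the stated bounds. ∎

### S4. Lower bounds for direction estimation

Take $S_0=1$. Let $D(x)$ be axially symmetric with direction $(\cos x,\sin x,0)$ and fixed eigenvalues that differ by $2J/b$. Consider tensors $D(\theta x_j)$ with fractions $p_j$, near $x_j=j/J$ and $p_j=1/J$. They satisfy (A2)–(A4), with $\theta\le\rho\le L\theta$.

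The inverse function theorem and the Vandermonde determinants used in Section S1 give two analytic curves $a\mapsto(p(a),x(a))$ through this configuration.

* Along curve I, the moments $\sum_jp_jx_j^k$ are constant for $0\le k<\nu=2J-1$.
* Along curve II, $p$ is constant, and the moments are constant for $0\le k<\nu=J$.

In each case the moment of order $\nu$ has derivative one. Some $x_j$ then has nonzero derivative, because otherwise the moments of order below $J$ would force $\dot p=0$ as well. Curve I is the Prony curve of the super-resolution literature, and moment matching is the usual route to mixture lower bounds (Heinrich and Kahn, 2018).

By Taylor's formula, for any fixed $b$-value and gradient direction,
$$\bar S_a-\bar S_0=\theta^\nu G_\theta(a),\qquad G_\theta(0)=0,\tag{17}$$
where the derivatives of $G_\theta$ are bounded uniformly in $\theta$. The Kullback–Leibler divergence between Rician laws is at most that between the underlying Gaussian laws. Each voxel therefore contributes at most $C\theta^{2\nu}a^2$.

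Divide the image into $H^{-3}\ge8$ cubes of side $H$. The null field has $a\equiv0$. Each alternative uses $a(s)=a_0\varphi((s-s_Q)/H)$ in one cube with center $s_Q$, where $\varphi$ is a smooth bump equal to one near the origin.

Any two of these fields have direction sets at Hausdorff distance at least $c\theta a_0$ at some voxel. Each divergence from the null is at most $CnH^3\theta^{2\nu}a_0^2$. By Theorem 2.5 of Tsybakov (2009), the risk is at least $ca_0$ whenever this divergence is a sufficiently small multiple of $\log(1/H)$. We make three choices, each with a small constant $c_1$.

| Curve | $a_0$ | Order of $H$ | Divergence at most |
|---|---|---|---|
| I | $c_1\varepsilon_1$ | $\varepsilon_1^{1/\beta}$ | $Cc_1^2\log(eN)$ |
| II | $c_1\varepsilon_2$ | $(\theta\varepsilon_2)^{1/\beta}$ | $Cc_1^2\log n$ |
| I | $c_1\min(1,\eta\theta^{1-2J})$ | $\eta^{1/\beta}$ | $Cc_1^2\log n$ |

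In each row, $\log(1/H)$ is at least a constant times the logarithm in the last column.

In the first row, (A1) holds because $a_0\le CH^\beta$. In the second, it holds because the weights are constant and $\theta a_0\le CH^\beta$. These two rows prove the lower bound in Theorem 2, including part (b). In the third row, $\theta^{2J-1}a_0\le CH^\beta$, so the signal is $\beta$-Hölder by (17). This proves Proposition 1. ∎

Two constant fields on curve I, with $a=0$ and $a=c_1$, have divergence at most $Cc_1^2N$. Hence $N\to\infty$ is necessary for resolution even when all voxels are identical.

### S5. Proof of Theorem 3

*Part (a).* Assume again that $\varepsilon$ is small. Since $\beta>3/2$, we have $2J+3/\beta<4J-2$. Together with $\log n\le C\log(eN)\log(e/\theta)$, this gives $\varepsilon_2\le C\varepsilon_1$. Also $(2\beta-1)/(2\beta+3)>\beta/(2\beta+2)$, so
$$\theta\varepsilon^2+(\theta\varepsilon)^{2-1/\beta}\le C\delta_n.\tag{18}$$

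Run the procedure of Section 4.1. Condition on $\mathcal G_1,\mathcal G_2,\mathcal G_3$ and on its success, which has probability at least $1-C\varepsilon$. Now write $B=X/\theta$ and $\hat B=(\hat A-\hat A_0)/\theta$.

At each voxel, Theorem 1 provides bounded left inverses of $D\Phi_\theta$ and $\partial_B\Psi_\theta$ at $(\hat\tau,\hat B)$. Let $U$ denote the weight rows of the first, and $U'$ the second. Put $h_1=N^{-1/(2\beta+2)}$ and $h_2=\theta^{1/\beta}h_1$, so that $\theta h_1^\beta=h_2^\beta=\delta_n$. From $\mathcal G_4$, compute
$$\tilde\tau=\hat\tau+U\{\Lambda_\theta\tilde R-\Phi_\theta(\hat\tau,\hat B)\},\qquad\check\tau=K_{h_1}\tilde\tau,$$
$$\tilde A=\hat A+\theta U'\{\Lambda'_\theta\tilde R-\Psi_\theta(\check\tau,\hat B)\},\qquad\check A=K_{h_2}\tilde A.$$

Let $\omega=\tilde R-\mathbb E\tilde R$. Taylor expansion, (8), and the linearity of $\Psi_\theta$ in the weights give
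$$\tilde\tau=\tau+O(\varepsilon^2)+U\Lambda_\theta\omega,$$
$$\tilde A=A+O(\theta\varepsilon^2)+\theta U'\Lambda'_\theta\omega+\theta U'\Psi_\theta(\tau-\check\tau,\hat B).$$
By (F1) and (18), $\check A(x)-A(x)$ is $O(\delta_n)$ plus two linear forms in $\omega$. Each form has coefficients at most $Cv/(nh^3)$, supported within $Ch$ of $x$, where
$$(v,h)=(\theta^{2-2J},h_1)\quad\text{or}\quad(\theta^{1-J},h_2).$$

Consider a unit speed curve of bounded length and curvature that does not depend on $\mathcal G_4$. It spends time $O(h)$ in any ball of radius $Ch$, and passes within $Ch$ of $O(nh^2)$ voxels. Integrating either linear form along it, against a bounded factor independent of $\mathcal G_4$, thus gives variance at most $Cv^2/(nh^2)$. For the first pair, $v^2/(nh^2)=\delta_n^2$. For the second it is no larger, since $J-1\ge1/\beta$. Hence every such integral of $\check A-A$ has mean absolute value $O(\delta_n)$.

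Fix a bundle and drop its index. Let $A^\flat=K_{(\theta\varepsilon)^{1/\beta}}\hat A$. Write $\psi$ for the principal eigenvector map, with signs chosen continuously, and let $\mathbf m^\flat=\psi(A^\flat)$. By (F1),
$$|\mathbf m^\flat-\mathbf m|\le C\theta\varepsilon,\qquad|\nabla\mathbf m^\flat-\nabla\mathbf m|\le C(\theta\varepsilon)^{1-1/\beta}.$$
Let $x$ and $x^\flat$ be corresponding tracts of the two fields. Gronwall's inequality gives $|x-x^\flat|\le C\theta\varepsilon$. So $y=x-x^\flat$ satisfies
$$\dot y=\nabla\mathbf m^\flat(x^\flat)\,y+D\psi(A^\flat)(A-A^\flat)\big|_{x^\flat}+O\{(\theta\varepsilon)^{2-1/\beta}\},\qquad y(0)=0.$$

Let $\hat y$ solve this linear equation with $\check A$ in place of $A$ and no remainder. By variation of constants and (18), $\hat y(1/4)-y(1/4)$ is $O(\delta_n)$ plus an integral of the kind just bounded. Estimate the end point by $x^\flat(1/4)+\hat y(1/4)$, and do the same for all $2J$ tracts. Markov's inequality proves (a).

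*Part (b).* Use curve I, and choose $j$ with $\dot x_j(0)\ne0$. Rotate the configuration so that bundle $j$ is parallel to the first coordinate axis when $a=0$. Compare $a\equiv0$ with
$$a(s)=c_1h_1^\beta\,\varphi\Big(\frac{s_2-1/2}{h_1},\frac{s_3-1/2}{h_1}\Big),$$
where $\varphi$ is a smooth bump equal to one on the disk of radius $1/4$. Both fields belong to the class. By (17), their divergence is at most $Cc_1^2Nh_1^{2\beta+2}=Cc_1^2$.

For small $c_1$, the perturbed tract of bundle $j$ stays in the region where $\varphi=1$. It is a straight segment turned through an angle of order $c_1\theta h_1^\beta$. The two sets of end points are therefore at Hausdorff distance at least $c\delta_n$. Le Cam's two-point bound and Pinsker's inequality complete the proof. ∎

## References

Aragam, B. and Yang, R. (2021). Uniform consistency in nonparametric mixture models. arXiv:2108.14003.

Banerjee, C., Sakhanenko, L. A. and Zhu, D. C. (2023). Global rate optimality of integral curve estimators in high order tensor models. *Theory Probab. Appl.* **68** 250–266.

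Batenkov, D., Goldman, G. and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* **10** 515–572.

Carmichael, O., Chen, J., Paul, D. and Peng, J. (2013). Diffusion tensor smoothing through weighted Karcher means. *Electron. J. Stat.* **7** 1913–1956.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.* **108** 929–941.

Kent, J. T. (1983). Identifiability of finite mixtures for directional data. *Ann. Statist.* **11** 984–988.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* **35** 1576–1607.

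Le, D., Nguyen, H., Pham, T., Rinaldo, A. and Ho, N. (2026). Characterizing heterogeneous rates in finite mixture estimation via partial optimal transport. arXiv:2609.16622.

Scherrer, B. and Warfield, S. K. (2010). Why multiple b-values are required for multi-tensor models. Evaluation with a constrained log-Euclidean model. In *IEEE International Symposium on Biomedical Imaging* 1389–1392.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Tuch, D. S., Reese, T. G., Wiegell, M. R., Makris, N., Belliveau, J. W. and Wedeen, V. J. (2002). High angular resolution diffusion imaging reveals intravoxel white matter fiber heterogeneity. *Magn. Reson. Med.* **48** 577–582.

Wong, R. K. W., Lee, T. C. M., Paul, D. and Peng, J. (2014). Fiber direction estimation, smoothing and tracking in diffusion MRI. arXiv:1406.0581.

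Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

Ye, C., Zhuo, J., Gullapalli, R. P. and Prince, J. L. (2016). Estimation of fiber orientations using neighborhood information. arXiv:1601.04115.
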